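# VITS in curved coordinates: when is a Gaussian posterior enough for Thompson sampling?

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Inference Thompson Sampling (VITS) replaces the posterior of a contextual bandit by the closest full-covariance Gaussian. It is meant for nonlinear rewards, but its regret bound was proved for linear ones, where the replacement is exact. We ask for which reward models a Gaussian is enough. Among Lipschitz models that contain the affine arms and satisfy a growth condition, these are exactly the generalized linear models. One arm of any other kind forces regret $\Omega(T/\sqrt{\log T})$ on every deterministic Gaussian approximation, whatever the prior and temperature. For VITS, an arbitrarily small quadratic change of coordinates in a linear bandit already gives regret $\Omega(T/\log^2T)$ on two fixed arms, although exact Thompson sampling is unaffected. Gaussian mixtures repair this model at a sharp price: up to logarithms, the regret is linear below $T^{(d-1)/4}$ components and of order $\sqrt T$ above.

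## 1 Introduction

Thompson sampling (TS) draws a parameter from the posterior and plays the arm that is best for the draw. When the posterior is intractable, it has to be approximated. Clavier, Huix and Durmus (2024) use the Gaussian closest to it in Kullback–Leibler divergence. They support this choice by the Bernstein–von Mises theorem, prove a regret bound $\tilde O(d^{3/2}\sqrt T)$ for linear rewards, and suggest that the analysis could extend further because the approximation always has Gaussian tails.

The Bernstein–von Mises theorem concerns parameters that the data identify. Exploration is needed in the other directions. After many pulls of one arm, the posterior spreads along a level set of that arm's mean reward. If the level set is curved, a Gaussian that stays close to it must also be narrow along it. This raises our question: *can pulling one arm make VITS certain about arms it has never tried, and in which models can this be avoided?*

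Our **first contribution** characterizes these models (Theorem 3.2). The negative half applies to every deterministic way of turning a posterior into a Gaussian, including variational inference, the Laplace approximation and moment matching, with any variance inflation.

Our **second contribution** computes the effect exactly for a linear bandit written in slightly curved coordinates. After $n$ pulls of one arm, the variational standard deviation of the *unobserved* coordinates is of order $n^{-1/4}$ (Lemma 3.3). Two fixed arms then suffice for nearly linear regret, and no temperature restores the rate $\sqrt T$ (Theorem 3.4).

Our **last contribution** determines, up to logarithms, how many components a variational Gaussian mixture needs in this model (Theorem 3.5).

**Related work.** The closest results are those of Phan, Abbasi-Yadkori and Domke (2019). They show that *some* approximations with small $\alpha$-divergence error cause linear regret, by over-exploration or by under-exploration. The latter persists because the arm played is uninformative, and we reuse this idea. Huang, Lam and Zhang (2024) give counterexamples of the same type for linear bandits, and a positive result when two $\alpha$-divergences are bounded. In both works the bad approximation is constructed for the purpose. Our lower bounds hold for *every* Gaussian rule, or for the *best* member of a variational family. The failure of linear TS found by Hamidi and Bayati (2020) is cured by inflating the variance, whereas ours is not.

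Riquelme et al. (2018) observe that diagonal approximations harm TS, and Kurle et al. (2022) relate the defects of mean-field inference to invariances of the likelihood. Full covariance removes these defects in linear models. That Gaussians fit curved ridges badly is familiar from sampling (Haario et al., 1999), from the Laplace approximation (Roy et al., 2024), and from the overconfidence of the extended Kalman filter (Julier and Uhlmann, 2001). We know of no earlier regret characterization or mixture threshold derived from it. Our upper bounds use the optimism argument of Agrawal and Goyal (2013), in the form given by Abeille and Lazaric (2017).

**Notation.** We write $\ell=\log T$, $\|x\|_A^2=x^\top Ax$, and $e_i$ for the coordinate vectors. $\mathrm N(\mu,\Sigma)$ is a Gaussian law and $H$ is Shannon entropy. The constants $c,C>0$ may change from line to line. They may depend on the model, including $d$, and on the numbers $B,\eta_0$ below, but not on $T$. All statements are for $T$ large in terms of the same quantities.

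## 2 Thompson sampling with Gaussian posteriors

**Contextual bandit:** We identify a context–action pair with its mean reward $g:\mathbb R^d\to\mathbb R$, viewed as a function of the parameter, and call it an *arm*. A *model* is a set $\mathcal M$ of arms. An *instance* consists of a parameter $\theta^\star$ and a rule that selects a finite set $\mathcal A_t\subset\mathcal M$ from the past arms and rewards. At round $t\le T$, the agent plays $g_t\in\mathcal A_t$ and observes $r_t=g_t(\theta^\star)+\xi_t$, with independent $\xi_t\sim\mathrm N(0,1)$. The regret is
$$R_T=\mathbb E\sum_{t\le T}\Big(\max_{g\in\mathcal A_t}g(\theta^\star)-g_t(\theta^\star)\Big).$$
The instance has *size at most $B$* if $\|\theta^\star\|\le B$ and $|g(\theta^\star)|\le B$ for all offered arms.

**Thompson sampling:** For a prior $p_0$ and an inverse temperature $\eta>0$, the posterior is
$$\hat p_t(\theta)\propto p_0(\theta)\exp\Big(-\frac\eta2\sum_{s<t}(r_s-g_s(\theta))^2\Big).$$
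Approximate TS draws $\theta_t$ from a law $q_t$ and plays an arm maximizing $g(\theta_t)$. Exact TS takes $q_t=\hat p_t$. The theorem of Clavier et al. uses $\eta$ of order $1/\log T$. We call $\eta=\eta_0/\ell$, for any fixed $\eta_0>0$, the *standard temperature*.

**Gaussian rules:** A *Gaussian rule* takes $q_t=Q(\hat p_t)$, where $Q$ is a deterministic measurable map whose values are Gaussians, possibly degenerate. The map $Q$, the prior and the temperature may all depend on $T$.

**Variational inference TS:** Let $F_t(q)=\mathrm{KL}(q\,|\,\hat p_t)$. A member of a family is *$\gamma$-optimal* if it minimizes $F_t$ over that family up to an additive error $\gamma$.

By VITS we mean the Gaussian rule that minimizes $F_t$ over non-degenerate Gaussians. This is the problem that Clavier et al. pose, and then solve numerically by gradient steps based on Lambert et al. (2022). By VITS$_M$ we mean any algorithm whose $q_t$ is $T^{-4}$-optimal among mixtures of at most $M$ non-degenerate Gaussians.

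## 3 Main results

### 3.1 General reward models

An arm is *generalized linear* if $g(\theta)=\sigma(\phi^\top\theta)$ for some vector $\phi$ and function $\sigma$. Both may depend on the arm.

**Assumption 3.1.** The model contains all arms $u^\top\theta+b$ with $\|u\|\le1$ and $b\in\mathbb R$. There is $L\ge1$ such that every non-affine arm $g$ is continuous and has a unit vector $v$ with
$$g(\theta+sv)\ge g(\theta)+s/L\qquad\text{for all }\theta\in\mathbb R^d,\ s\ge0.$$

A neural network with an output bias satisfies this growth condition, with $v$ the direction of the bias.

**Theorem 3.2.** *Let Assumption 3.1 hold.*

*(a) Suppose some arm is not generalized linear. There are $B,c>0$, depending only on the model, such that every Gaussian rule has*
$$R_T\ge cT/\sqrt{\log T}$$
*on some instance of size at most $B$ with two arms per round.*

*(b) Suppose all arms are generalized linear and $L$-Lipschitz. Then VITS, at the standard temperature and with prior $\mathrm N(0,I/\eta)$, has $R_T\le C\sqrt T\log T$ on every instance of size at most $B$.*

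The instances in (a) are statistically easy. They use a single non-affine arm $f$, so they are linear bandits with known offsets in the parameter $(\theta,f(\theta))$. The obstruction is that no Gaussian can be both accurate about $f$ and uncertain along its level set.

The proof also covers the quadratic arm $(v^\top\theta)^2$ from the experiments of Clavier et al., when it is added to the affine arms. In (b), the posterior need not be log-concave.

### 3.2 A linear bandit in curved coordinates

Theorem 3.2(a) uses adaptive arm sets and arms that carry no information. Neither is needed against VITS. Let $d\ge2$ and $\varepsilon\in(0,1]$. Write $\theta=(\theta_1,y)$ with $y\in\mathbb R^{d-1}$, and set
$$\psi=\Psi(\theta)=(\theta_1+\varepsilon\|y\|^2,\ y).$$
This is a version of the volume-preserving twist of Haario et al. (1999).

The *curved linear model* has arms $\phi^\top\Psi(\theta)$ with $\|\phi\|\le1$, which we denote by $\phi$. Its prior is given by $\Psi(\theta)\sim\mathrm N(0,I/\eta)$, and we require $\psi^\star=\Psi(\theta^\star)$ to have norm at most one. Under $\hat p_t$,
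$$\psi\sim\mathrm N(\hat\psi_t,P^{-1}),\qquad P=\eta V_t,\quad V_t=I+\sum_{s<t}\phi_s\phi_s^\top,\quad\hat\psi_t=V_t^{-1}\sum_{s<t}r_s\phi_s.$$
This is the linear bandit of Clavier et al., with the same prior and posterior. Only the coordinates in which the Gaussian is fitted have changed.

For a matrix $S$, let $S_y$ be its lower right block of order $d-1$. For a vector $z$, let $z_y$ be its last $d-1$ coordinates.

**Lemma 3.3.** *Non-degenerate Gaussians $q$ on $\theta$ correspond diffeomorphically to pairs $(m,S)$ with $S\succ0$, in such a way that, under $q$,*
$$\psi=m+z+\varepsilon(\|z_y\|^2-\operatorname{tr}S_y)e_1,\qquad z\sim\mathrm N(0,S).\tag{1}$$
*Moreover,*
$$F_t(q)=\mathrm{KL}\big(\mathrm N(m,S)\,|\,\mathrm N(\hat\psi_t,P^{-1})\big)+\varepsilon^2P_{11}\operatorname{tr}(S_y^2).\tag{2}$$
*The only critical point is the global minimum $(\hat\psi_t,\bar S)$, and*
$$\bar S^{-1}=P+4\varepsilon^2P_{11}\operatorname{diag}(0,\bar S_y),\qquad\|\bar S_y\|\le\frac1{2\varepsilon\sqrt{P_{11}}}.\tag{3}$$
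*If $q$ is $\gamma$-optimal with $\gamma\le1/10$, then $\|m-\hat\psi_t\|_P^2\le2\gamma$ and $S\preceq2\bar S$.*

VITS therefore gets the posterior mean of every arm exactly right, and it meets no spurious local minimum. The error lies in the variance. After $n$ pulls of $e_1$, the posterior of $y$ is still the prior, but its variational standard deviation is asymptotic to $(4\varepsilon^2\eta n)^{-1/4}$.

**Theorem 3.4.** *Consider the curved linear model with $d=2$ and any $\eta>0$, possibly depending on $T$. Put $\bar\eta=\min(\eta,1)$. The following hold with an absolute constant $c>0$.*

*(a) If $c\,\varepsilon^2\bar\eta T\ge\log^2T$, there is an instance with two fixed arms on which VITS has*
$$R_T\ge c\,\varepsilon\sqrt{\bar\eta}\;T/\log^{3/2}T.$$
*This remains true if each $q_t$ is an arbitrary, possibly random, $c\bar\eta$-optimal Gaussian.*

*(b) For every $\eta$, there is an instance with two fixed arms on which VITS has $R_T\ge c\sqrt\varepsilon\,(T/\log T)^{3/4}$.*

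The instances depend on $T$, $\eta$ and $\varepsilon$. At the standard temperature, (a) gives $\Omega(\varepsilon T/\log^2T)$, and it applies to any solver run to moderate accuracy.

### 3.3 Gaussian mixtures

Clavier et al. set mixture families aside, partly because of their cost. The next result gives the size that exploration requires.

**Theorem 3.5.** *Consider the curved linear model with $d\ge2$ at the standard temperature.*

*(a) If $M\le c\,T^{(d-1)/4}/\log^{d+1}T$, then VITS$_M$ has $R_T\ge T/10$ on an instance with deterministic arm sets of cardinality at most two.*

*(b) If $M\ge C\,T^{(d-1)/4}\log^{d-1}T$, then VITS$_M$ has $R_T\le C\sqrt T\log T$ on every instance. Exact TS satisfies the same bound.*

Each component covers a patch of diameter about $T^{-1/4}$ on a paraboloid of dimension $d-1$, which explains the exponent. Counting patches does not prove (a), because one well-placed component could already produce optimistic draws. We show by an exchange argument that a nearly optimal mixture gives such components negligible weight.

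**Comparison table.** The entries are worst-case regrets, up to logarithmic factors. The temperature is standard unless stated otherwise.

| Algorithm | $\varepsilon=0$ | Fixed $\varepsilon>0$ |
|---|---|---|
| Exact TS | $\sqrt T$ | $\sqrt T$ |
| VITS, two fixed arms | $\sqrt T$ | $T$ |
| VITS, two fixed arms, best temperature | $\sqrt T$ | at least $T^{3/4}$ |
| VITS$_M$, $M$ below $T^{(d-1)/4}$ | $\sqrt T$ | $T$ |
| VITS$_M$, $M$ above $T^{(d-1)/4}$ | $\sqrt T$ | $\sqrt T$ |

## 4 Conclusion and perspectives

The guarantee for VITS rests on the flatness of the level sets of the mean rewards. Full covariance, exact optimization and exact posterior means do not compensate for curvature, and variational mixtures do so only with polynomially many components.

The lower bounds do not cover methods that choose arms through a linearized model, or that randomize the location of the Gaussian. Nor do we analyze a stochastic solver stopped before it reaches the accuracy of Theorem 3.4(a). We have not optimized the dependence on $d$, and we do not know whether the exponent $3/4$ for fixed arms is attained.

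## A Proofs of the regret bounds

We give the main steps first. The lemmas they use are in Sections A.4 and A.5.

### A.1 Proof of Theorem 3.2

Steps 1–3 prove (a). Let $f$ be an arm that is not generalized linear, and let $v$ be its growth direction.

**1. Some level set spans the space.** On each line parallel to $v$, the function $f$ is an increasing bijection onto $\mathbb R$. Each level set therefore meets each such line exactly once. A hyperplane containing a level set must be transversal to $v$, and so equals that level set.

If all level sets were hyperplanes, they would be parallel, being disjoint, and $f$ would be generalized linear. Hence some level set $\{f=r\}$ contains affinely independent points $\theta^0,\dots,\theta^d$. Their convex hull contains a ball of some center $o$ and radius $2\rho>0$.

**2. A Gaussian is overconfident or inaccurate.** Put $\beta=\sqrt{2\ell}$ and $\Delta=\rho/(2\beta L)$. Say that $q=\mathrm N(\mu,\Sigma)$ *excludes* a pair $(i,u)$, with $\|u\|=1$, if
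$$u^\top\mu+\beta\|u\|_\Sigma<u^\top\theta^i-\rho.$$
Suppose that $q$ excludes no pair. Then, for every unit vector $u$,
$$u^\top\mu+\beta\|u\|_\Sigma\ge\max_iu^\top\theta^i-\rho\ge u^\top o+\rho.$$
Adding the inequalities for $u$ and $-u$ gives $\Sigma\succeq(\rho/\beta)^2I$.

A draw from $q$ can thus be written $\theta'+(\rho/\beta)\zeta v$, with $\zeta\sim\mathrm N(0,1)$ independent of $\theta'$. Given $\theta'$, the values of $\zeta$ for which $|f-r|\le\Delta$ form a set of length at most one. This set has probability below $0.4$. Consequently,
$$q(f>r+\Delta)\ge0.3\quad\text{or}\quad q(f<r-\Delta)\ge0.3.\tag{4}$$

**3. The instance.** Let $\tau$ be the first round at which $q_t$ excludes a pair, or $T+1$ if there is none. Before $\tau$, offer $f$ and the constant arm $r+\Delta$ or $r-\Delta$, according to the alternative that holds in (4). Under each $\theta^j$, such a round costs at least $0.3\Delta$ in conditional expectation. The history up to $\tau$ has the same law under all the $\theta^j$.

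At round $\tau$, choose an excluded pair $(i,u)$, taking $u$ from a fixed countable dense set. From then on, offer the arms $0$ and
$$h(\theta)=u^\top(\theta-\theta^i)+\rho.$$
We have $q_\tau(h\ge0)\le\frac12e^{-\beta^2/2}=1/(2T)$. Playing $0$ changes neither the posterior nor $q_t$. So, with conditional probability at least $1/2$, the arm $h$ is never played. If $\theta^\star=\theta^i$, every remaining round then costs $\rho$.

The regret averaged over $\theta^\star\in\{\theta^0,\dots,\theta^d\}$ is at least
$$\mathbb E\Big[0.3\Delta(\tau-1)+\frac{\rho\,(T+1-\tau)}{2(d+1)}\Big]\ge T\min\Big(0.3\Delta,\frac\rho{2(d+1)}\Big).$$
The sizes of these instances are bounded in terms of the model alone. This proves (a).

For $f=(v^\top\theta)^2$ with $\|v\|=1$, the level set $\{f=1\}$ also spans the space. The set $\{s:|s^2-1|\le\Delta\}$ has length at most $4\Delta$ for $\Delta\le1$. Steps 2 and 3 therefore apply with $\Delta=\rho/(4\beta)$.

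**4. Part (b): the potential lies between two quadratics.** Every arm can now be written $\sigma_g(\phi_g^\top\theta)$, with $\|\phi_g\|\le1$ and all slopes of $\sigma_g$ in $[1/L,L]$. For an affine arm with gradient $u$, take $\phi_g=u/L$. For any other arm, take $\phi_g$ of unit norm with $\phi_g^\top v>0$.

Let $V_t=I+\sum_{s<t}\phi_{g_s}\phi_{g_s}^\top$ and $x=\theta-\theta^\star$. Define
$$D_t=\sum_{s<t}(g_s(\theta)-g_s(\theta^\star))^2,\qquad Z_t=\sum_{s<t}\xi_s(g_s(\theta)-g_s(\theta^\star)).$$
Apply Lemma A.2 at each $x\in T^{-2}\mathbb Z^d$, with $\lambda=1/4$ and level $\|x\|^2/64+(2d+1)\ell$. The failure probabilities sum to at most $C/T$. Outside these failures, for all lattice points and all $t$,
$$|Z_t|\le D_t/8+\|x\|^2/16+C\ell.$$
Also $\sum_{s\le T}|\xi_s|\le T^2$ with probability at least $1-1/T$. Rounding $x$ to the lattice then changes $Z_t$ by at most $L\sqrt d$, and at most doubles $D_t$ and $\|x\|^2$ up to an additive constant. Hence, for all $\theta$,
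$$|Z_t|\le D_t/4+\|x\|^2/8+C\ell.$$

The potential $U_t=-\log\hat p_t$ satisfies
$$U_t(\theta)-U_t(\theta^\star)=\eta\big(D_t/2-Z_t+\|x\|^2/2+x^\top\theta^\star\big).$$
Here $|x^\top\theta^\star|\le\|x\|^2/8+2B^2$, and $D_t+\|x\|^2$ is within a factor $L^2$ of $\|x\|_{V_t}^2$. Put $w=(\eta V_t)^{1/2}x$ and recall that $\eta\ell=\eta_0$. With probability at least $1-C/T$, for all $\theta$,
$$\frac{\|w\|^2}{4L^2}-C\le U_t(\theta)-U_t(\theta^\star)\le L^2\|w\|^2+C.\tag{5}$$

**5. Conclusion of (b).** A minimizer $q_t$ exists because the objective is continuous and coercive. Under it, $w\sim\mathrm N(m,S)$, where $(m,S)$ minimizes $\mathbb EU_t-\frac12\log\det S$. Comparing with $(0,I)$ and using (5),
$$\frac{\|m\|^2+\operatorname{tr}S}{4L^2}-\frac12\log\det S\le C.$$
Thus $\|m\|\le C$ and $cI\preceq S\preceq CI$.

Every set $\{\phi_g^\top x\ge0\}$ therefore has $q_t$-probability at least $c$, and $g(\theta)\ge g(\theta^\star)$ on it. Lemma A.1 applies with $X_t=L\|x\|_{V_t}=L\|w\|/\sqrt\eta$. ∎

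### A.2 Proof of Theorem 3.4

In this proof $C$ is absolute. Let $A$ be a large absolute constant, on which $C$ does not depend, and take $c=1/(6A)$.

**1. The instance.** Set
$$n_0=\Big\lceil\frac{A\ell^2}{\varepsilon^2\bar\eta}\Big\rceil\le\frac T2,\qquad\delta=\frac1{\sqrt{An_0\ell}}.$$
The arms are $a=(1,0)$ and $b=(1-\delta,3\delta)$, and $\psi^\star=(1/2,1/2)$. Since $(b-a)^\top\psi=\delta(3\psi_2-\psi_1)$, arm $b$ is better by $\delta$. However, every draw within distance $0.1$ of $(1/2,0)$ selects $a$.

At round $t$, let $n=t-1$, let $n_b$ count the earlier pulls of $b$, and let $\zeta=\sum_{s<t}\xi_s\phi_s$. By Lemma A.2, with probability at least $1-C/T$, every round with $n_b\le n_0\le n$ satisfies
$$|\zeta_1|\le2\sqrt{n\ell},\qquad|\zeta_2|\le6\delta\sqrt{n_0\ell}.\tag{6}$$
In Steps 2 and 3, fix a round with $n_b\le n_0\le n$ at which (6) holds, and write $V=V_t$.

**2. The posterior mean is near $(1/2,0)$.** The vector $x=\hat\psi_t-(1/2,0)$ solves $Vx=w$, where
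$$w_1=\zeta_1+(V_{12}-1)/2,\qquad w_2=\zeta_2+9\delta^2n_b/2.$$
We have $V_{11}\ge n/2$ and $0\le V_{12}\le3\delta n_0\le3\sqrt n$. Hence $|w_1|\le C\sqrt{n\ell}$ and $|w_2|\le C/\sqrt A$.

As $V\succeq I$, the Schur complement $V_{22}-V_{12}^2/V_{11}$ is at least one. Therefore
$$|x_2|\le|w_2|+\frac{V_{12}|w_1|}{V_{11}}\le\frac C{\sqrt A},\qquad|x_1|\le\frac{|w_1|+V_{12}|x_2|}{V_{11}}\le\frac C{\sqrt A}.$$

**3. So is the draw.** By (3), $\bar S_{22}\le C/(\sqrt A\,\ell)$. The first rows of $\bar S^{-1}$ and $P$ agree, so
$$\bar S_{11}=1/P_{11}+(V_{12}/V_{11})^2\bar S_{22}\le C/(\sqrt A\,\ell).$$
For a $c\bar\eta$-optimal Gaussian, Lemma 3.3 and $P\succeq\eta I$ now give
$$\operatorname{tr}S\le C/(\sqrt A\,\ell),\qquad\|m-\hat\psi_t\|^2\le2c.$$
With probability at least $1-4T^{-2}$, the vector $z$ in (1) satisfies $\|z\|^2\le4\ell\operatorname{tr}S$. The draw is then within $CA^{-1/4}\le0.1$ of $(1/2,0)$, and $a$ is played.

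**4. Conclusion of (a).** The first pull of $b$ after round $n_0$, if there is one, occurs at a round with $n_b\le n_0\le n$. By a union bound, it exists with probability at most $C/T$. Thus
$$R_T\ge\delta T/4\ge c\,\varepsilon\sqrt{\bar\eta}\,T/\ell^{3/2}.$$

**5. Part (b).** Consider the arms $\pm e_1$ and $\psi^\star=(\Delta,0)$, where $\Delta=\min(1,(\eta T)^{-1/2})$. Then $V_t=\operatorname{diag}(t,1)$, and $\hat\psi_{t,1}$ is Gaussian with mean at most $\Delta$. By (3), $\bar S$ is diagonal with $\bar S_{11}=1/(\eta t)\ge\Delta^2$.

The events $\hat\psi_{t,1}\le\Delta$, $z_1<-\bar S_{11}^{1/2}$ and $z_2^2\le\bar S_{22}$ are independent, with joint probability above $0.05$. On their intersection, (1) selects the wrong arm. Hence
$$R_T\ge0.1\min(T,\sqrt{T/\eta}).$$
Use this instance if $\eta\le\ell^{3/2}/(\varepsilon\sqrt T)$, and use part (a) otherwise. Both give $R_T\ge c\sqrt\varepsilon\,(T/\ell)^{3/4}$. ∎

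### A.3 Proof of Theorem 3.5

Put $k=d-1$ and $F=F_t$. If $\Lambda$ is the label of the component from which $\theta$ is drawn, then
$$F\Big(\sum_jw_jq^j\Big)=\sum_jw_jF(q^j)-H(\Lambda)+H(\Lambda\mid\theta).\tag{7}$$
Indeed, $\sum_jw_jF(q^j)-F(\sum_jw_jq^j)$ is the mutual information of $\Lambda$ and $\theta$ (Jaakkola and Jordan, 1998). We also use that a binary variable with parameter $w$ has entropy at most $w\log(e/w)$.

**1. The instance for (a).** Take $\psi^\star=(1/2,3/4,0,\dots,0)$. Offer $\{e_1\}$ for $t\le T/2$, and $\{e_1,e_2\}$ afterwards. As long as only $e_1$ has been played,
$$P=\eta\operatorname{diag}(t,1,\dots,1),\qquad\hat\psi_t=\frac1t\Big(\frac{t-1}2+\sum_{s<t}\xi_s\Big)e_1.$$
With probability $1-o(1)$, the coefficient of $e_1$ is at least $0.45$ for all $t>T/2$.

Fix such a round and history. We show that $q_t$ selects $e_2$ with probability at most $3T^{-2}$. A union bound then gives $R_T\ge(1-o(1))T/8$, which proves (a).

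**2. Almost all the weight is on narrow components.** Let $q^\circ$ be the Gaussian with $m=\hat\psi_t$ and $S=\operatorname{diag}(1/P_{11},T^{-1/2}I)$. By (2), $F(q^\circ)\le C_0\ell$. Call a component $q^j$ of $q_t$ *narrow* if $F(q^j)\le C_1\ell$, where $C_1=C_0+k+5$.

Write $q_t=(1-w)q'+wq''$, where $q''$ gathers the components that are not narrow. Applying (7) twice,
$$F(q_t)\ge(1-w)F(q')+w\big(C_1\ell-\log M-\log(e/w)\big).$$
Replacing $q''$ by $q^\circ$ gives a mixture with at most $M$ components and value at most $(1-w)F(q')+wC_0\ell$. We have $\log M\le k\ell$. So, if $w\ge T^{-3}$, the replacement gains at least $w\ell>T^{-4}$, which is impossible. Hence $w<T^{-3}$.

For a narrow component, we use (2), the bound $P_{11}\ge\eta T/2$, and the inequality $s-1-\log s\ge s/2-1$. They give
$$\|S_y\|\le C\ell/\sqrt T,\qquad S_{11}+(m_1-\hat\psi_{t,1})^2\le C\ell^2/T.$$
By (1), a draw from this component satisfies, with probability at least $1-T^{-3}$,
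$$\psi_1\ge0.4,\qquad\|y-m_y\|\le\rho:=C_2\ell T^{-1/4}.\tag{8}$$

**3. Optimistic components have negligible weight.** Now write $q_t=(1-w)q'+wq''$, where $q''$ gathers the narrow components with $m_2>1/4$. Suppose that $w\ge T^{-2}$. We move these components towards the prior mean.

For $u\in\mathbb R^k$, obtain $q''_u$ by adding $u$ to $m_y$ in every component of $q''$. By Lemma 3.3, this is still a Gaussian mixture, and the law of $\psi$ is translated by $(0,u)$. Thus
$$F(q''_u)-F(q'')=\frac\eta2\big(\|u\|^2+2u^\top\mathbb E_{q''}y\big).$$
Let $u$ be uniform on the ball of radius $1/8$ centered at $(-1/4,0,\dots,0)$. The right side has mean at most
$$\frac\eta2\Big(\frac1{16}+\frac1{64}-\frac18\Big)=-\frac{3\eta}{128}.$$

It remains to bound the entropy lost through overlap. Let $\Lambda$ be the binary label in $q_u=(1-w)q'+wq''_u$. Let $O$ be the union of the balls of radius $\rho$ around the vectors $m_y$ of the narrow components of $q'$. Guess that a draw comes from $q'$ exactly when $y\in O$. By Step 2, the error probability satisfies
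$$\pi_u\le2T^{-3}+w\,q''_u(y\in O).$$
Comparing volumes gives $\mathbb E_u\,q''_u(y\in O)\le M(8\rho)^k$. Hence $\mathbb E_u\pi_u\le w\alpha$, where $\alpha=M(8\rho)^k+2/T$. The assumption on $M$, with $c$ small, ensures that $4\ell\alpha\le\eta/128$.

The function $s\log(e/s)$ is concave and increasing on $[0,1]$. Fano's inequality therefore yields
$$\mathbb E_uH(\Lambda\mid\theta)\le w\alpha\log\frac e{w\alpha}\le4\ell w\alpha\le\frac{w\eta}{128}.$$
By (7), $\mathbb E_uF(q_u)\le F(q_t)-w\eta/64$. This contradicts $T^{-4}$-optimality, so $w<T^{-2}$.

Together with (8), this shows that $\psi_2\le1/4+\rho<0.4\le\psi_1$ with $q_t$-probability at least $1-3T^{-2}$. Part (a) follows.

**4. Part (b): an accurate mixture exists.** Consider any history. Under $\hat p_t$, we have $y\sim\mathrm N(\hat y,\Gamma)$ with $\Gamma\preceq I/\eta$, and
$$\theta_1\mid y\sim\mathrm N\big(a(y)-\varepsilon\|y\|^2,\,1/P_{11}\big)$$
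for an affine function $a$. Obtain $\Gamma_0$ from $\Gamma$ by capping its eigenvalues at $T^{-1/2}$. For $x\in\mathbb R^k$, define $q^x$ by
$$y\sim\mathrm N(x,\Gamma_0),\qquad\theta_1\mid y\sim\mathrm N\big(a(y)-\varepsilon\|y\|^2+\varepsilon\|y-x\|^2,\,1/P_{11}\big).$$
This conditional mean is affine in $y$, so $q^x$ is Gaussian.

Let $X\sim\mathrm N(\hat y,\Gamma-\Gamma_0)$, and fix $\kappa\in(0,1)$. In an eigenbasis of $\Gamma$, round each coordinate of $X-\hat y$ to the nearest point of $\kappa T^{-1/4}\mathbb Z\cap[-C\ell,C\ell]$. Call the result $\hat X-\hat y$. Then $\hat X$ takes at most $(3C\ell T^{1/4}/\kappa)^k$ values.

Each coordinate has variance at most $\ell/\eta_0$. For $C$ large, Gaussian tails give
$$\mathbb E\|X-\hat X\|^2\le k\kappa^2T^{-1/2}+O(1/T).$$
Moreover, $X-\hat X$ lies in the eigenspace on which $\Gamma_0=T^{-1/2}I$.

Let $q=\mathbb E\,q^{\hat X}$, and note that $\mathrm N(\hat y,\Gamma)=\mathbb E\,\mathrm N(X,\Gamma_0)$. The chain rule and the joint convexity of KL give
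$$F(q)\le\frac{\sqrt T}2\,\mathbb E\|X-\hat X\|^2+\frac{\varepsilon^2P_{11}}2\,\mathbb E\|y-\hat X\|^4\le\frac{k\kappa^2}2+o(1).$$
The last step uses $P_{11}\le\eta T$, $\mathbb E\|y-\hat X\|^4\le3k^2/T$ and $\eta\to0$. So $F(q_t)\le k\kappa^2$ at every round, provided the constant in the assumption on $M$ is large in terms of $\kappa$.

**5. Conclusion of (b).** By Lemma A.3, with probability at least $1-1/T$, we have $\|\hat\psi_t-\psi^\star\|_P\le C_3$ for all $t$. Every set $\{\phi^\top(\psi-\psi^\star)\ge0\}$ then has posterior probability at least $p=\mathbb P(\mathrm N(0,1)\ge C_3)$.

Choose $\kappa$ so that $k\kappa^2\le p^2/2$. By Pinsker's inequality, these sets have $q_t$-probability at least $p/2$. The Donsker–Varadhan inequality gives
$$\tfrac14\,\mathbb E_{q_t}\|\psi-\hat\psi_t\|_P^2\le F(q_t)+\tfrac d2\log2.$$
Lemma A.1 now applies with $X_t=\|\psi-\psi^\star\|_{V_t}$. This step also covers exact TS, for which $F(q_t)=0$. ∎

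### A.4 Main lemmas

**Proof of Lemma 3.3.** For $q=\mathrm N(\mu,\Sigma)$, let $J$ be the Jacobian matrix of $\Psi$ at $\mu$. Set
$$z=J(\theta-\mu),\qquad S=J\Sigma J^\top,\qquad m=\Psi(\mu)+\varepsilon\operatorname{tr}(S_y)e_1.$$
The map $(\mu,\Sigma)\mapsto(m,S)$ has a smooth inverse. Since $z_y=y-\mu_y$, expanding the quadratic map $\Psi$ gives (1).

Odd moments of $z$ vanish, and $\operatorname{Var}\|z_y\|^2=2\operatorname{tr}(S_y^2)$. Hence
$$\mathbb E_q\|\psi-\hat\psi_t\|_P^2=\|m-\hat\psi_t\|_P^2+\operatorname{tr}(PS)+2\varepsilon^2P_{11}\operatorname{tr}(S_y^2).$$
As $\Psi$ preserves volume and $\det S=\det\Sigma$, this proves (2).

The right side of (2) is strictly convex and coercive in $(m,S)$. Setting its gradient to zero gives $m=\hat\psi_t$ and the equation in (3). Taking Schur complements in that equation gives $\bar S_y^{-1}\succeq4\varepsilon^2P_{11}\bar S_y$, which is the bound in (3).

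Finally, expand (2) around its minimum and drop the nonnegative remainder of its last term:
$$F_t(q)-\min F_t\ge\tfrac12\|m-\hat\psi_t\|_P^2+\tfrac12\sum_i(s_i-1-\log s_i).$$
Here the $s_i$ are the eigenvalues of $\bar S^{-1}S$. Since $1-\log2>0.2$, an error of at most $1/10$ forces every $s_i\le2$. ∎

**Lemma A.1 (Optimism).** *Consider an instance of size at most $B$. Attach to each arm a vector $\phi_g$ with $\|\phi_g\|\le1$, and let $V_t=I+\sum_{s<t}\phi_{g_s}\phi_{g_s}^\top$. Suppose that at each round, with probability at least $1-C/T$ over the past:*

1. *$|g(\theta)-g(\theta^\star)|\le X_t(\theta)\|\phi_g\|_{V_t^{-1}}$ for all $g$ and $\theta$, where $\mathbb E_{q_t}X_t^2\le C\ell$;*
2. *$q_t\big(g(\theta)\ge g(\theta^\star)\big)\ge c$ for every $g$.*

*Then $R_T\le C\sqrt T\,\ell$.*

*Proof.* Condition on such a past. Let $g_\theta$ be the arm selected by $\theta$. Put $G(\theta)=g_\theta(\theta)$ and $\omega(\theta)=\|\phi_{g_\theta}\|_{V_t^{-1}}$. If $G(\theta')\ge G(\theta^\star)$, then, since $g_{\theta'}(\theta)\le g_\theta(\theta)$,
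$$\begin{aligned}G(\theta^\star)-g_\theta(\theta^\star)&\le[g_{\theta'}(\theta')-g_{\theta'}(\theta)]+[g_\theta(\theta)-g_\theta(\theta^\star)]\\&\le(X_t(\theta')+X_t(\theta))\,\omega(\theta')+X_t(\theta)\,\omega(\theta).\end{aligned}$$
Average over independent $\theta,\theta'\sim q_t$, with $\theta'$ conditioned on $G(\theta')\ge G(\theta^\star)$. This event has probability at least $c$, by the second hypothesis applied to an optimal arm.

By Cauchy–Schwarz, the conditional regret is at most $C(\ell\,\mathbb E_{q_t}\omega^2)^{1/2}$. Sum over $t$, using Cauchy–Schwarz again and Lemma A.3. The exceptional pasts contribute at most $2BC$. ∎

### A.5 Auxiliary lemmas

**Lemma A.2 (Maximal inequality).** *Let $(a_s)$ be predictable. For $\lambda>0$ and a level $x>0$,*
$$\mathbb P\Big(\exists t:\ \Big|\sum_{s<t}a_s\xi_s\Big|>\frac\lambda2\sum_{s<t}a_s^2+\frac x\lambda\Big)\le2e^{-x}.$$
*In particular, for fixed $v>0$, with probability at least $1-2T^{-2}$, the sum has absolute value at most $2\sqrt{v\ell}$ whenever $\sum_{s<t}a_s^2\le v$.*

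This is Ville's inequality for the martingales $\exp(\pm\lambda\sum a_s\xi_s-\frac{\lambda^2}2\sum a_s^2)$. For the last claim, take $x=2\ell$ and $\lambda=2\sqrt{\ell/v}$.

**Lemma A.3 (Abbasi-Yadkori et al., 2011, Lemmas 10–11 and Theorem 2).** *Let $\|\phi_t\|\le1$ and $V_t=I+\sum_{s<t}\phi_s\phi_s^\top$. Then*
$$\sum_{t\le T}\|\phi_t\|_{V_t^{-1}}^2\le2d\log(1+T).$$
*If moreover $(\phi_t)$ is predictable and $r_t=\phi_t^\top\psi^\star+\xi_t$, then with probability at least $1-1/T$, for all $t\le T$,*
$$\|\hat\psi_t-\psi^\star\|_{V_t}\le\|\psi^\star\|+\sqrt{d\log(1+T)+2\ell}.$$
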